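\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qbar}{\bar{Q}}
\newcommand{\Pihat}{\hat{\Pi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\spann}{\mathrm{span}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bfseries A square-root law for data-driven invariant subspace identification in hidden switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
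We determine how many random one-step trajectories are needed to find the invariant subspace that encodes the two components of a hidden switching consensus network, or the stationary opinion of a network with antagonistic interactions.
The networks are directed and weighted, with $n$ nodes and $Q$ equally likely, unobserved modes.
The modes are assumed to have bounded spectral norm and to contract the distance to the subspace at a fixed rate.
For a fixed accuracy, we prove that $\min\{\sqrt{Qn},n\}$ trajectories are necessary and sufficient, up to logarithmic factors and with no limit on computation time.
The guarantee of Berger, Jungers and Wang, who posed these two problems, requires a number exponential in $n$.
Our lower bound holds for every estimator, with noiseless data and nearly equal weights.
Two further lower bounds delimit the law.
Assigning every node to its group takes at least $\min\{Q\sqrt n,n\}$ trajectories, up to logarithmic factors, and deciding whether a given vector is exactly stationary takes $\Theta(Qn)$.
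\end{abstract}

\section{Introduction}\label{sec-introduction}

Direct data-driven methods aim at establishing a property of a dynamical system without first building a model of it.
For switched linear systems with unobserved modes, such methods are available for stability analysis \cite{kenanian}, and they have recently been compared numerically with methods based on identification \cite{vuille}.
A basic question is how much data the direct route can save.
Answering it requires lower bounds that hold for all methods.

Berger, Jungers and Wang \cite{bjw} introduced a direct method for finding invariant subspaces.
From random one-step trajectories, they compute a degenerate quadratic Lyapunov function, and deduce a basis in which all modes are nearly block-triangular.
They apply it to recover the components of a hidden consensus network \cite{jadbabaie} and the stationary opinion of a network with antagonistic interactions \cite{altafini}.
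Their guarantee compares a violation probability with the measure of a spherical cap.
At a fixed accuracy, it therefore needs a number of samples exponential in the dimension $n$.
Their example with eight nodes and three modes uses about $2.5\cdot10^8$ samples.

In this paper, we find how far this number can be reduced in these two applications.
We consider directed weighted networks with $Q$ modes of bounded norm that satisfy the Lyapunov inequality used in the examples of \cite{bjw}.
For a fixed accuracy and up to logarithmic factors, the answer is $\sqrt{Qn}$ if $Q\leq n$, and $n$ otherwise.
In the first case, this is the square root of the number of samples needed to identify the system.
In particular, when there are few modes, the subspace can be found although the observed initial states span a vanishing fraction of the dimensions of the state space.

The exponent comes from the following balance.
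Suppose that each node averages $d$ neighbors.
If $d$ is small, the rows of a mode can be recovered from about $d$ samples of this mode, hence from $Qd$ samples in total.
If $d$ is large, the new value of a node has a correlation of order $\sqrt{d/n}$ with the mean of its component, which becomes visible after $n/d$ samples.
The two costs meet at $\sqrt{Qn}$.
Our lower bound shows that no other use of the data does better.
For the upper bound, the difficulty is to combine the two mechanisms for arbitrary weights, without knowing which mode produced which sample.

We then consider two stronger goals.
The first is to assign every single node to its group.
We construct networks, with weights spread over many scales, for which this takes at least $\min\{Q\sqrt n,n\}$ samples up to logarithmic factors.
The second, left aside in \cite{bjw}, is to confirm that the candidate vector is exactly stationary.
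We show that this takes $\Theta(Qn)$ samples.

The closest other work is on blind community detection, which recovers groups of nodes from the outputs of a network process.
Sufficient conditions are known for a low-pass filter on a single graph \cite{wai}, and for graphs drawn afresh from a planted partition model for each sample \cite{roddenberry}.
A single matrix accessed through matrix--vector products is studied in \cite{sun}, which includes query bounds for connectivity, and in \cite{amsel}, for approximation with a known sparsity pattern.
We are not aware of an earlier lower bound, or of a worst-case upper bound sublinear in $n$, for the problem treated here.
Our proofs borrow the second moment method for Gaussian regression \cite{verzelen,reeves}, the bound on random sections of the $\ell_1$ ball \cite{kashin,garnaev}, the analysis of exponential weights by Gaussian integration by parts \cite{leung}, and the idea of the randomized range finder \cite{halko}.

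\emph{Outline.}
Section~\ref{sec-setting} describes the model and gives the lower and upper bounds, which are combined in Subsection~\ref{ssec-main}.
Section~\ref{sec-application} treats the two stronger goals.
The proofs, and the standard facts (F1)--(F6) on which they rely, are in the Appendix.

\emph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_1$ for the $\ell_1$ norm.
The $j$th entry of $x$ is $x^{(j)}$, the entrywise product is $\circ$, the indicator vector of a set $V$ is $\one_V$, and $e_j=\one_{\{j\}}$.
Projectors are orthogonal.
The letter $C$ denotes absolute constants that may change from line to line.
We assume $n\geq3$ and let $\Qbar=\min\{Q,n\}$.

\section{Problem setting and main result}\label{sec-setting}

\subsection{Switching networks and invariant subspaces}

The system is
\begin{equation}\label{eq-system}
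\xi(t+1)=A_{\sigma(t)}\xi(t),\qquad\sigma(t)\in\{1,\ldots,Q\},
\end{equation}
where $n$ and $Q$ are known, and $A_1,\ldots,A_Q\in\Re^{n\times n}$ are unknown and not necessarily distinct.
The data are $N$ pairs $(x_i,y_i)$ with $y_i=A_{q_i}x_i$.
The modes $q_i$ are uniform and unobserved, the states $x_i$ are standard Gaussian, and all are independent.
This is equivalent to the uniform sampling on the sphere in \cite{bjw}, because a pair can be normalized, or multiplied by an independent random radius.

\begin{definition}\label{def-network}
Let $\gamma\in(0,1)$ and $K\geq1$.
System \eqref{eq-system} is a \emph{$(\gamma,K)$-network} if there is a subspace $\calU$, with projector $\Pi$ and dimension $r$, such that for every $q$:
\begin{enumerate}
\item each row of $A_q$ has $\ell_1$ norm at most $1$;
\item $A_q\Pi=\Pi$ and $\norm{(I-\Pi)A_q}\leq\gamma$;
\item $\norm{A_q}\leq K$.
\end{enumerate}
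It is an \emph{opinion network} if $\calU=\spann\{u\}$ with $u\in\{\pm1\}^n$.
It is a \emph{consensus network with two components} if the $A_q$ are nonnegative and $\calU=\spann\{\one,u\}$ with $u\in\{\pm1\}^n$ nonconstant.
\end{definition}

Condition 1 holds for both update rules in \cite[Section~III]{bjw}, and for their weighted versions.
Condition 2 says that the vectors of $\calU$ are stationary and that $A_q^\top PA_q\preceq\gamma^2P$ for $P=I-\Pi$.
This is the inequality tested in the two examples of \cite{bjw}, with $\gamma=0.69$ and $\gamma=0.334$.
Condition 3 is an additional assumption.
Given Condition 1, it holds if the columns have $\ell_1$ norm at most $K^2$, so that $K=1$ for doubly stochastic modes.

An \emph{estimator} maps the data, possibly with randomization, to a projector $\Pihat$.
The goal is to have $\norm{\Pihat-\Pi}\leq\epsilon$ for a given $\epsilon\in(0,1)$, which forces $\Pihat$ to have rank $r$.

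This goal matches the near block-triangularization used in the applications of \cite{bjw}.
Let $A_q^{(21)}=(I-\Pihat)A_q\Pihat$ and $A_q^{(22)}=(I-\Pihat)A_q(I-\Pihat)$.
If $\norm{\Pihat-\Pi}\leq\epsilon$, then $\norm{A_q^{(21)}}\leq2K\epsilon$ and $\norm{A_q^{(22)}}\leq\gamma+K\epsilon$.
Conversely, suppose that $\Pihat$ has rank $r$, $\norm{A_q^{(21)}}\leq\eta_1$ and $\norm{A_q^{(22)}}\leq\eta_2<1$.
For a unit vector $v\in\calU$, the identity $A_qv=v$ gives $\norm{(I-\Pihat)v}\leq\eta_1+\eta_2\norm{(I-\Pihat)v}$.
Thus $\norm{\Pihat-\Pi}\leq\eta_1/(1-\eta_2)$.

\subsection{Sparse random networks and lower bound}

The first result holds for networks that nearly follow the rules of \cite{bjw}, where a node gives equal weight to itself and to each neighbor.

\begin{theorem}\label{thm-lower}
For all $\gamma,\epsilon\in(0,1)$ and $a\geq1$, there are $c>0$ and $n_0$ with the following property.
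Let $n\geq n_0$, $Q\geq1$ and
\[
N\leq c\min\{\sqrt{Qn},\,n/\log n\}.
\]
For every estimator, even one that is given the modes $q_i$, there is a $(\gamma,2)$-consensus network with two components for which $\Prob(\norm{\Pihat-\Pi}\leq\epsilon)\leq\frac14$.
There is also such a $(\gamma,2)$-opinion network.
In both, each node has the same number $d$ of neighbors in each mode, and all nonzero entries have modulus within a factor $1\pm n^{-a}$ of $1/(d+1)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

\begin{remark}\label{rem-noise}
Some perturbation is necessary.
Exactly equal weights allow only finitely many matrices, so that one sample of infinite precision almost surely determines the active one.
The theorem does hold with exactly equal weights if the entries of $y_i$ carry independent Gaussian noise of standard deviation $n^{-a}$; see the end of Appendix~\ref{app-lower}.
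\end{remark}

\subsection{Dictionary approach and upper bound}\label{ssec-upper}

With about $\sqrt{Qn}$ samples, we cannot identify the modes, but we can approximate them coarsely.

\begin{lemma}\label{lem-dictionary}
Consider a $(\gamma,K)$-network.
From $C\sqrt{\Qbar n}\log n$ samples, one can compute a set $\calL$ of at most $\Qbar$ matrices, each of norm at most $K$, such that with probability at least $0.95$,
\begin{equation}\label{eq-dictionary}
\max_q\min_{L\in\calL}\norm{A_q-L}_F^2\leq R^2\coloneqq CK^2\sqrt{\Qbar n}\log n.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-dictionary}.
\end{proof}

We call $\calL$ a \emph{dictionary}.
Given a new sample $(x,y)$, we would like to subtract from $y$ the prediction $Lx$ of the right element of $\calL$.
Since the mode is hidden, the choice of $L$ depends on $x$, and this biases the correlation between the residual and $x$.
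We control the bias by choosing smoothly.
For $T>0$, define
\begin{equation}\label{eq-residual}
\begin{gathered}
\pi_L=\frac{\exp(-\norm{y-Lx}^2/T)}{\sum_{L'\in\calL}\exp(-\norm{y-L'x}^2/T)},\\
B=\sum_{L\in\calL}\pi_LL,\qquad f=y-Bx.
\end{gathered}
\end{equation}
Let $M=\frac1Q\sum_qA_q$ be the mean mode.

\begin{lemma}\label{lem-residual}
Fix a dictionary as in Lemma~\ref{lem-dictionary} that satisfies \eqref{eq-dictionary}.
Let $\delta\in(0,1)$ and $T=64K^3\log(2n)/\delta$.
Then:
\begin{enumerate}
\item $\norm{M-\E B-\E[fx^\top]}\leq\delta$;
\item $\norm{\E[ff^\top]}\leq16K^2\log(2n)$;
\item the residuals of $N$ independent samples satisfy $\E\max_i\norm{f_i}^2\leq C(R^2+T\log n+K^2\log(2N))$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-residual}.
\end{proof}

The term $\E B$ is easy to estimate.
The term $\E[fx^\top]$ is not, but the residual is large in only about $R^2$ directions.
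Discarding these directions confines $\calU$, up to a small error, to a subspace of dimension about $r+R^2$.
It then suffices to estimate $\E[fx^\top]$ on that subspace.

More precisely, let $\bar r\leq n$ be a known upper bound on $r$, let $C_1$ be a large absolute constant, and set
\begin{gather*}
g=1-\gamma,\qquad\delta=g^2\epsilon/(80K),\\
N_1=\big\lceil C_1(K/\delta)^5\big(\sqrt{\Qbar n}+\bar r\big)\log^3n\big\rceil.
\end{gather*}
The estimator has three stages, with $T$ as in Lemma~\ref{lem-residual}.
\begin{enumerate}
\item Compute the dictionary $\calL$.
\item On $N_1$ new samples, compute the empirical means $\hat B$ of $B$ and $\hat\Sigma$ of $ff^\top$.
Let $W$ be the projector onto the span of the eigenvectors of $\hat\Sigma$ with eigenvalue at most $2\delta^2$.
Let $\calS$ be the span of the right singular vectors of $W(I-\hat B)$ with singular value at most $g/2$.
\item On $N_1$ new samples, compute the empirical mean $\hat F$ of $fx^\top$.
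Let $\hat D:\calS\to\Re^n$ be the restriction of $I-\hat B-\hat F$ to $\calS$.
Return the projector onto the span of the right singular vectors of $\hat D$ with singular value at most $g\epsilon/2$.
\end{enumerate}

\begin{theorem}\label{thm-upper}
For every $(\gamma,K)$-network with $r\leq\bar r$ and every $\epsilon\in(0,1)$, this estimator satisfies $\norm{\Pihat-\Pi}\leq\epsilon$ with probability at least $\frac34$.
For $\beta\in(0,1)$, probability $1-\beta$ is reached by repetition, with at most
\[
C\Big(\frac{K^2}{(1-\gamma)^2\epsilon}\Big)^5\big(\sqrt{\Qbar n}+\bar r\big)\log^3n\,\log\frac2\beta
\]
samples in total.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-upper}.
\end{proof}

\begin{remark}
The proof uses Condition 2 of Definition~\ref{def-network} only for $M$.
It thus covers consensus problems in which single modes have more components than their union, provided that $M$ contracts at rate $\gamma$.
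The number of components of the union is then the rank of $\Pihat$.
\end{remark}

\subsection{Main result}\label{ssec-main}

The two bounds agree up to logarithmic factors, for every number of modes.

\begin{theorem}[Main result]\label{thm-main}
Fix $\gamma,\epsilon\in(0,1)$ and $K\geq2$.
Consider one of the following classes of $(\gamma,K)$-networks: consensus networks with two components, opinion networks, or all networks with $r\leq\sqrt n$.
Let $N^\star$ be the smallest $N$ for which some estimator achieves $\Prob(\norm{\Pihat-\Pi}\leq\epsilon)\geq\frac23$ on the whole class.
There are $c_1,c_2,n_0>0$, depending only on $\gamma$, $\epsilon$ and $K$, such that for all $n\geq n_0$ and $Q\geq1$,
\begin{align*}
N^\star&\geq c_1\min\{\sqrt{Qn},\,n/\log n\},\\
N^\star&\leq c_2\min\{\sqrt{Qn},\,n\}\log^3n.
\end{align*}
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm-lower} with $a=1$.
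The second is Theorem~\ref{thm-upper} with $\bar r=\lfloor\sqrt n\rfloor$.
\end{proof}

The scope of Theorem~\ref{thm-main} is limited in the following ways:
\begin{itemize}
\item It concerns the number of samples. The dictionary is built by exhaustive search, and we claim no efficient algorithm.
\item The dependence on $\epsilon$, $\gamma$ and $K$ is not optimized, and the constants are not meant for networks as small as those in \cite{bjw}.
\item The upper bound takes Definition~\ref{def-network} as prior knowledge, whereas \cite[Theorem~5]{bjw} is an a posteriori statement about arbitrary systems. The lower bound holds even with this prior knowledge.
\item The lower bound uses directed networks and the random initial states of \cite{bjw}. It does not address initial states chosen by the user.
\end{itemize}

\section{Application to consensus and opinion dynamics}\label{sec-application}

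In both applications, the subspace is a means of finding the sign vector $u$, which splits the nodes into two groups.
For instance, suppose that $\norm{\Pihat-\Pi}\leq\epsilon$ for an opinion network.
Then $\norm{\Pihat u-u}^2\leq\epsilon^2n$.
Hence, the signs of a vector spanning the range of $\Pihat$ agree with $u$, or with $-u$, on all but $\epsilon^2n$ nodes.
We now examine what it costs to know more.

\subsection{Assigning every node to its group}

Lemma~\ref{lem-residual} uses all entries of $y$ together to guess the mode.
This is of no help when the modes differ in a single row.
The next theorem exploits this to show that the square-root law does not extend to the exact recovery of $u$.

\begin{theorem}\label{thm-exact}
For all $\gamma\in(0,1)$, there are $c>0$ and $n_0$ with the following property.
Let $n\geq n_0$, $Q\geq1$ and
\[
N\leq c\min\{Q\sqrt n/\log n,\ n/\log^3n\}.
\]
For every estimate $\hat u$ computed from the data, there is a $(\gamma,2)$-consensus network with two components for which $\Prob(\hat u\in\{u,-u\})<\frac23$.
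There is also such a $(\gamma,2)$-opinion network.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-exact}.
\end{proof}

For example, take an opinion network with $Q=\lfloor\sqrt n\rfloor$ and ignore logarithmic factors.
Then $n^{3/4}$ samples suffice to place $99\%$ of the nodes, while placing all of them may require $n$.

\subsection{Deciding whether a vector is stationary}

Suppose now that a candidate $u$ is given, and that we no longer assume that it is stationary.
We want to decide whether $A_qu=u$ for all $q$.
For stochastic matrices, this holds if and only if no edge joins the two groups.
A \emph{test} must answer correctly with probability at least $\frac23$.

\begin{theorem}\label{thm-test}
There is a test that uses $CQn$ samples and is valid for all systems \eqref{eq-system} and all $u$.
Conversely, there are absolute constants $c>0$ and $n_0$ such that for $n\geq n_0$ and some $u\in\{\pm1\}^n$, every test needs more than $cQn$ samples.
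This holds even if the modes are known to be stochastic, with all nonzero entries in $[\frac1{4n},\frac5n]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-test}.
\end{proof}

Exact identification of the modes would provide a test, so it also needs more than $cQn$ samples.
For $Q\leq n$, Theorems~\ref{thm-main} and~\ref{thm-test} thus give a quadratic gap, up to logarithmic factors, between locating the subspace and either confirming it or learning the model.

\section{Conclusions}

For switching networks with bounded norm and a fixed contraction rate, we showed that the subspaces sought in the two applications of \cite{bjw} can be located, to a fixed accuracy, from about $\min\{\sqrt{Qn},n\}$ random one-step trajectories, and not from substantially fewer.
This quantifies the saving that a direct method can offer over identification.
The saving disappears if the candidate has to be confirmed exactly.

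Three questions remain open.
We do not know whether the rate $\sqrt{Qn}$ can be reached in polynomial time when $Q$ grows with $n$, or whether the bound on the norm of the modes can be dropped.
We also have no upper bound matching Theorem~\ref{thm-exact}.

\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

We need two lemmas.
The first is a noiseless form of a known second moment computation \cite{verzelen,reeves}.

\begin{lemma}\label{lem-second-moment}
Let $(v_i)_{i=1}^m$ be a random family of vectors of norm $\sigma>0$, independent of the Gaussian vectors $(x_i)_{i=1}^m$.
Let $(v_i')$ be an independent copy of the family, and assume that $\rho_i\coloneqq v_i^\top v_i'/\sigma^2\geq0$.
Let $\Prob_1$ be the law of $(x_i,v_i^\top x_i)_i$, and $\Prob_0$ that of $(x_i,\sigma\zeta_i)_i$, where the $\zeta_i$ are independent standard Gaussian variables.
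Then
\[
1+\chi^2(\Prob_1\Vert\Prob_0)\leq\E\prod_{i=1}^m(1-\rho_i)^{-1}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\sigma=1$.
For $\alpha\in(0,1)$, replace $v_i^\top x_i$ by $\alpha v_i^\top x_i+\sqrt{1-\alpha^2}\zeta_i$.
By Mehler's formula, the likelihood ratio of one sample given $v$ is
\[
\ell_v(x,z)=\sum_{k\geq0}\alpha^kh_k(v^\top x)h_k(z),
\]
where the $h_k$ are the orthonormal Hermite polynomials.
Since $\E[h_k(v^\top x)h_k(v'^\top x)]=(v^\top v')^k$, we get $\E_0[\ell_v\ell_{v'}]=(1-\alpha^2v^\top v')^{-1}$.
Hence, for the modified law,
\begin{equation}\label{eq-mehler}
1+\chi^2=\E\prod_i(1-\alpha^2\rho_i)^{-1}\leq\E\prod_i(1-\rho_i)^{-1}.
\end{equation}
Let $\alpha\to1$ and use the lower semicontinuity in (F4).
\end{proof}

For a set $J$ of nodes, $5\leq d\leq\lvert J\rvert$ and $\tau\in(0,\frac12]$, let $\calW(J,d,\tau)$ be the law of
\[
w=(\one_S+\tau\theta)/d.
\]
Here $S$ is a uniform $d$-element subset of $J$, and $\theta$ is uniform on the unit sphere of the space $H_S$ of vectors supported on $S$ whose entries sum to zero.
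Thus $w$ is a probability vector, and $\norm{w}^2=(d+\tau^2)/d^2\in[1/d,2/d]$ is deterministic.

\begin{lemma}\label{lem-overlap}
Let $w,w'$ be independent with law $\calW(J,d,\tau)$ and supports $S,S'$.
Let $0<p\leq\lvert J\rvert$, $t=\lvert S\cap S'\rvert$ and $\rho=w^\top w'/\norm{w}^2$.
Then:
\begin{enumerate}
\item $0\leq\rho\leq4t/d$;
\item $\E e^{\lambda t}\leq\exp(2\lambda d^2/p)$ for $\lambda\in[0,1]$;
\item $\Prob(t>d/8)\leq(8ed/p)^{d/8}$;
\item $\E[(1-\rho)^{-m}\mid S,S']\leq(4d/\tau^2)^m$ if $0\leq2m\leq d-3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds because all entries lie in $[0,2/d]$.
Next, $\E\binom ts\leq\binom ds(d/p)^s\leq(d^2/p)^s/s!$ for each $s$.
Item 2 follows by expanding $(1+(e^\lambda-1))^t$ and using $e^\lambda-1\leq2\lambda$.
Item 3 is trivial if $8ed>p$.
Otherwise, take $s=\lfloor d/8\rfloor+1$ and use $\Prob(t\geq s)\leq\E\binom ts\leq(ed^2/(sp))^s$.

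For Item 4, condition also on $w'$.
Projecting $w-w'$ onto $H_S$ gives $\norm{w-w'}\geq(\tau/d)\norm{\theta-z}$ for a fixed $z\in H_S$.
Thus
\[
1-\rho=\frac{\norm{w-w'}^2}{2\norm{w}^2}\geq\frac{\tau^2}{4d}\norm{\theta-z}^2.
\]
Since $\dim H_S=d-1$, Newton's formula for the potential of a sphere gives $\E\norm{\theta-z}^{-(d-3)}=\max\{1,\norm z\}^{-(d-3)}\leq1$.
By Jensen's inequality, $\E\norm{\theta-z}^{-2m}\leq1$.
\end{proof}

We now prove the theorem.
Let
\[
m=\lceil8N/Q+2\log n\rceil,\qquad d=C_0m,
\]
where $C_0\geq40(a+1)$ is a large integer depending on $a$ and $\gamma$.
We choose $C_0$ first, then $c$ small, then $n_0$ large.
In particular, $N\leq n$ and $d\leq\sqrt n$.
Let $m_q$ be the number of samples of mode $q$.
By a union bound,
\begin{equation}\label{eq-counts}
\Prob(\max_qm_q>m)\leq N\Big(\frac{eN}{Qm}\Big)^m\leq Ne^{-m}\leq\frac1n.
\end{equation}

\emph{Step 1: The random network.}
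Draw $u$ uniformly among the sign vectors in which each sign occurs at least $n/3+1$ times.
These form at least half of $\{\pm1\}^n$.
Let $J_j=\{k\neq j:u^{(k)}=u^{(j)}\}$ in the consensus case, and $J_j=\{k:k\neq j\}$ in the opinion case.
Given $u$, draw independent vectors $w_{qj}\sim\calW(J_j,d,n^{-a})$, and let row $j$ of $A_q$ be the transpose of
\[
\frac{e_j+d\,v_{qj}}{d+1},\qquad v_{qj}=u^{(j)}(u\circ w_{qj}).
\]
The rows have $\ell_1$ norm $1$ and the announced entries, and $A_qu=u$.
In the consensus case, $A_q$ is stochastic.

We check the norm conditions, given $u$.
Up to conjugation by the diagonal matrix with diagonal $u$, the matrix $\E A_q$ has one or two diagonal blocks.
A block of size $s$ has diagonal entries $\frac1{d+1}$ and off-diagonal entries $\frac d{(d+1)(s-1)}$.
Hence $\norm{\E A_q-\Pi}\leq1/d\leq\gamma/2$.

The rows $\xi_j^\top$ of $A_q-\E A_q$ are independent, and $\norm{\xi_j}^2\leq2/d$ because $\E w_{qj}$ is the projection of $w_{qj}$ onto $\one_{J_j}$.
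By symmetry, the covariance of $w_{qj}$ is a multiple of a projector of rank $\lvert J_j\rvert-1$.
Therefore $\norm{\sum_j\E\xi_j\xi_j^\top}\leq8/d$.
By (F3), for $C_0$ large,
\[
\Prob(\norm{A_q-\E A_q}>\gamma/2)\leq ne^{-\gamma^2d/8}\leq n^{-2}.
\]
Redrawing each mode until $\norm{A_q-\Pi}\leq\gamma$ gives a $(\gamma,2)$-network.
At most $N$ modes are sampled, so this changes the joint law of $u$, the $q_i$ and the data by at most $1/n$ in total variation.
We continue without redrawing.

\emph{Step 2: The information in the data.}
Condition on modes $(q_i)$ with $\max_qm_q\leq m$.
The data are equivalent to the $x_i$ together with
\[
z_{ij}=\frac{(d+1)y_i^{(j)}-x_i^{(j)}}d=v_{q_ij}^\top x_i.
\]
Let $\Prob_u$ be their law given $u$.
Let $\Prob_0$ be the law under which the $z_{ij}$ are instead independent centered Gaussian variables of variance $\norm{w_{qj}}^2$, independent of the $x_i$.
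It does not depend on $u$.

Given the $x_i$, the blocks $(z_{ij})_{i:q_i=q}$ are independent over $(q,j)$ under both laws.
Thus $\KL(\Prob_u\Vert\Prob_0)$ is a sum over $(q,j)$.
By Lemma~\ref{lem-second-moment} and (F4), the term $(q,j)$ is at most $\log\E(1-\rho)^{-m_q}$, with $\rho$ as in Lemma~\ref{lem-overlap} for $J=J_j$.

Apply that lemma with $p=n/3$.
If $t\leq d/8$, then $\rho\leq\frac12$ and $(1-\rho)^{-m_q}\leq e^{2m_q\rho}\leq e^{8m_qt/d}$.
The event $t>d/8$ has probability at most $(24e/\sqrt n)^{d/8}\leq n^{-d/20}$.
Hence
\begin{align*}
\E(1-\rho)^{-m_q}&\leq e^{48m_qd/n}+n^{-d/20}n^{(2a+1)m}\\
&\leq e^{48m_qd/n}+1/n.
\end{align*}
Summing the logarithms over $j$ and over the sampled modes gives
\begin{equation}\label{eq-kl}
\KL(\Prob_u\Vert\Prob_0)\leq49Nd\leq49C_0(8c^2+3c)n.
\end{equation}

\emph{Step 3: Conclusion.}
If $\norm{\Pihat-\Pi}\leq\epsilon$, then $\Pihat$ has rank at most $2$ and $\norm{\Pihat u}^2\geq(1-\epsilon^2)n$.
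When the data are drawn from $\Prob_0$, independently of $u$, Hoeffding's inequality bounds the probability of this event by $8e^{-(1-\epsilon^2)n/4}$.
By (F4), \eqref{eq-counts}, \eqref{eq-kl} and Step 1, the success probability for the random $(\gamma,2)$-network is at most
\[
\frac{49C_0(8c^2+3c)n+\log2}{(1-\epsilon^2)n/4-\log8}+\frac2n\leq\frac14.
\]
The same bound therefore holds for some fixed network, which proves the theorem.

For Remark~\ref{rem-noise}, take $w=\one_S/d$.
The noisy $z_{ij}$ are then covered by the equality in \eqref{eq-mehler}, with $1-\alpha^2\geq n^{-2a}$.
The bound $(1-\alpha^2\rho)^{-m}\leq n^{2am}$ replaces Item 4 of Lemma~\ref{lem-overlap}, and the rest is unchanged.

\subsection{Proof of Lemma~\ref{lem-dictionary}}\label{app-dictionary}

If $Q>n$, take $\calL=\{0\}$, since $\norm{A_q}_F^2\leq n$.
Otherwise, let $m=\lceil\sqrt{n/Q}\rceil$ and take two batches of $N_0=m\lceil Q\log(200Qm)\rceil\leq C\sqrt{Qn}\log n$ samples.
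Split each batch into $m$ equal groups.
A group misses a given mode with probability at most $1/(200Qm)$.
So, with probability at least $0.99$, every mode occurs at least $m$ times in each batch.

\emph{Step 1: A long list.}
For independent Gaussian vectors $x_1,\ldots,x_m$, let
\[
Z=\sup_{\norm h_1\leq1}\Big(\sqrt{\tfrac2\pi}\norm h-\frac1m\sum_{i=1}^m\lvert h^\top x_i\rvert\Big).
\]
The symmetrization and contraction inequalities \cite[Chapter~11]{blm} give $\E Z\leq2\E\norm{\frac1m\sum_ix_i}_\infty\leq C\sqrt{\log n/m}$.
Moreover, $Z$ is $m^{-1/2}$-Lipschitz in $(x_i)$.
By (F1), $Z\leq C\sqrt{\log n/m}$ except with probability $1/(100n)$.
With probability at least $0.99$, this holds for the first $m$ samples of every mode.

For each set $E$ of $m$ samples of the first batch, look for a matrix $L_E$ that satisfies Conditions 1 and 3 of Definition~\ref{def-network} and $L_Ex_i=y_i$ for all $i\in E$.
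If there is one, add the one of least Frobenius norm to a list.
If $E$ consists of the first $m$ samples of mode $q$, then $L_E$ exists.
The rows of $L_E-A_q$ then have $\ell_1$ norm at most $2$ and are orthogonal to these samples, so that
\begin{equation}\label{eq-good}
\norm{L_E-A_q}_F^2\leq Cn\log n/m\leq C\sqrt{Qn}\log n.
\end{equation}

\emph{Step 2: Pruning.}
The list has at most $N_0^m$ elements and is independent of the second batch.
By (F1) and a union bound, with probability at least $0.99$, all $L$ in the list and all samples $i$ of the second batch satisfy
\begin{equation}\label{eq-validation}
\big\lvert\norm{y_i-Lx_i}-\norm{A_{q_i}-L}_F\big\rvert\leq CK\sqrt{m\log n}.
\end{equation}
Let $R_0=CK(Qn)^{1/4}\sqrt{\log n}$ be large enough that $R_0^2$ bounds \eqref{eq-good} and $R_0$ bounds \eqref{eq-validation}.
Choose a sublist $\calL$ of at most $Q$ matrices with $\min_{L\in\calL}\norm{y_i-Lx_i}\leq2R_0$ throughout the second batch.
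If there is none, return $\{0\}$.

On the events above, the matrices in \eqref{eq-good} form such a sublist.
Since every mode occurs in the second batch, \eqref{eq-validation} shows that any such sublist satisfies \eqref{eq-dictionary} with $R=3R_0$.

\subsection{Proof of Lemma~\ref{lem-residual}}\label{app-residual}

Condition on the mode $q$ and let $\Delta_L=A_q-L$.
Then $\norm{\Delta_L}\leq2K$ and $f=\sum_L\pi_L\Delta_Lx$.
For unit vectors $v$ and $z$, let
\[
a_L=(\Delta_Lv)^\top\Delta_Lx,\qquad b_L=z^\top\Delta_Lx.
\]
These are centered Gaussian variables, with standard deviations at most $4K^2$ and $2K$.
Any $n$ or fewer standard Gaussian variables $\zeta_k$ satisfy $\E\max_k\zeta_k^2\leq4\log(2n)$, by Jensen's inequality and $\E e^{\zeta_k^2/4}=\sqrt2$.
Item 2 follows, since $(z^\top f)^2\leq\max_Lb_L^2$.

The derivative of $\pi_L$ with respect to $x$ in the direction $v$ is $-\frac2T\pi_L(a_L-\bar a)$, where $\bar a=\sum_L\pi_La_L$.
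The function $f$ is smooth, with polynomially bounded derivative.
Gaussian integration by parts thus gives
\[
\E[(z^\top f)(v^\top x)]=z^\top(A_q-\E B)v-\frac2T\,\E\sum_L\pi_L(a_L-\bar a)b_L.
\]
The last sum is a covariance under the weights $\pi_L$, so its modulus is at most $\max_L\lvert a_L\rvert\max_L\lvert b_L\rvert$.
By the Cauchy--Schwarz inequality, the last term has modulus at most $\frac2T\cdot8K^3\cdot4\log(2n)=\delta$.
Averaging over $q$ proves Item 1.

Finally, let $s_L=\norm{\Delta_Lx}^2$.
By \eqref{eq-residual}, $s_L\leq\min_{L'}s_{L'}+T\log(1/\pi_L)$.
By convexity, and because the entropy of $(\pi_L)$ is at most $\log n$,
\[
\norm f^2\leq\sum_L\pi_Ls_L\leq\min_Ls_L+T\log n.
\]
By \eqref{eq-dictionary} and (F1), $\min_L\sqrt{s_L}$ exceeds $R+2K(1+t)$ with probability at most $2e^{-t^2/2}$.
A union bound over the $N$ samples and an integration in $t$ prove Item 3.

\subsection{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

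Condition on a dictionary satisfying \eqref{eq-dictionary}.
Let $F=\E[fx^\top]$, $\Sigma=\E[ff^\top]$, $D=I-M$ and $H=I-\hat B$.
By Definition~\ref{def-network}, $\norm D\leq2K$, $D\Pi=0$, and for all $v$,
\begin{equation}\label{eq-gap}
\norm{Dv}\geq\norm{(I-\Pi)Dv}\geq g\norm{(I-\Pi)v}.
\end{equation}
The Cauchy--Schwarz inequality gives $FF^\top\preceq\Sigma$.

Let $b$ be the bound in Item 3 of Lemma~\ref{lem-residual} for $N=N_1$.
Then $b\leq C(\log C_1)K^3\delta^{-1}\sqrt{\Qbar n}\log n$, and hence
\begin{equation}\label{eq-size}
N_1\geq\frac{C_1}{C\log C_1}\cdot\frac{K^2}{\delta^2}\Big(r+\frac b{\delta^2}\Big)\log^2n.
\end{equation}

\emph{Step 1: The subspace $\calS$.}
The empirical mean of $\pi_L$ has variance at most $\E\pi_L/N_1$, so that $\E\norm{\hat B-\E B}\leq K\sqrt{\Qbar/N_1}$.
We bound $\E\norm{\hat\Sigma-\Sigma}$ by (F2), Lemma~\ref{lem-residual} and \eqref{eq-size}.
For $C_1$ large, Markov's inequality then gives, with probability at least $0.95$,
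\[
\norm{\hat B-\E B}\leq\delta,\qquad\norm{\hat\Sigma-\Sigma}\leq\delta^2.
\]
On this event, $\norm{WF}^2\leq\norm{W\Sigma W}\leq3\delta^2$.
With Item 1 of Lemma~\ref{lem-residual}, we obtain
\begin{equation}\label{eq-approx}
\norm{D-H+F}\leq2\delta,\qquad\norm{W(D-H)}\leq4\delta.
\end{equation}
By Weyl's inequality, the rank of $I-W$ is at most the number of eigenvalues of $\Sigma$ above $\delta^2$.
This is at most $b/\delta^2$, since the trace of $\Sigma$ is at most $b$.

Let $v\in\calS$ satisfy $\Pi v=0$ and $(I-W)Dv=0$.
By \eqref{eq-gap} and \eqref{eq-approx}, $g\norm v\leq\norm{WDv}\leq(g/2+4\delta)\norm v$, so that $v=0$.
It follows that $\dim\calS\leq r+b/\delta^2$.

Let $\Pi_\calS$ be the projector onto $\calS$.
A unit vector $v\in\calU$ has $\norm{WHv}\leq4\delta$ by \eqref{eq-approx}.
By the definition of $\calS$, this gives
\begin{equation}\label{eq-close}
\norm{(I-\Pi_\calS)v}\leq8\delta/g\leq1/10.
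\end{equation}

\emph{Step 2: The final estimate.}
Condition on $\calS$ and apply (F2) to the vector $(f,\Pi_\calS x)\in\Re^{2n}$.
Its second moment matrix has norm at most $CK^2\log n$, and has $F\Pi_\calS$ as a block.
By (F1), the expected maximum of its squared norm over $N_1$ samples is at most $C(r+b/\delta^2)$.
Thus, by \eqref{eq-size}, $\norm{(\hat F-F)\Pi_\calS}\leq\delta$ with probability at least $0.95$.
With \eqref{eq-approx}, this gives $\norm{\hat Dv-Dv}\leq3\delta\norm v$ for all $v\in\calS$.

A unit vector $v$ in the range of $\Pihat$ then satisfies $\norm{Dv}\leq g\epsilon/2+3\delta\leq g\epsilon$.
By \eqref{eq-gap}, $\norm{(I-\Pi)\Pihat}\leq\epsilon<1$, so $\Pihat$ has rank at most $r$.
On the other hand, for a unit vector $v\in\calU$, \eqref{eq-close} gives $\norm{\Pi_\calS v}\geq\frac12$ and
\[
\norm{\hat D\Pi_\calS v}\leq3\delta+\frac{16K\delta}g\leq\frac{19g\epsilon}{80}\leq\frac{g\epsilon}2\norm{\Pi_\calS v}.
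\]
By the min--max principle, $\Pihat$ has rank at least $r$.
As the ranks are equal, $\norm{\Pihat-\Pi}=\norm{(I-\Pi)\Pihat}\leq\epsilon$.
The total failure probability is at most $0.15$.

\emph{Step 3: Repetition.}
Run the estimator $\lceil C\log(2/\beta)\rceil$ times with accuracy $\epsilon/3$.
By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\beta$.
Return an output that is within $2\epsilon/3$ of more than half of the outputs.
On this event, one exists, and any such output is within $\epsilon$ of $\Pi$.

\subsection{Proof of Theorem~\ref{thm-exact}}\label{app-exact}

\emph{Step 1: Reduction to one node.}
Split $\{1,\ldots,n-1\}$ into sets $V_+$ and $V_-$ of size at least $n/3$.
We define two hypotheses, $+$ and $-$, in terms of probability vectors $a_q$.

In the consensus case, each node of $V_+$ or $V_-$ takes the mean of its set, in every mode.
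Row $n$ of $A_q$ is $a_q^\top$, with $a_q$ supported on $V_\pm$ under hypothesis $\pm$.
In the opinion case, the first $n-1$ nodes take their common mean.
Row $n$ is $\pm a_q^\top$, with $a_q$ supported on $V_+$.

In both cases, $u$ determines the hypothesis, even if it is known only up to sign.
Also, $A_q\Pi=\Pi$ and $\norm{A_q-\Pi}\leq\norm{a_q}+\sqrt{3/n}$.
Below, $\norm{a_q}^2\leq1/\log n$, so these are $(\gamma,2)$-networks for large $n$.
The first $n-1$ entries of $y_i$ are known functions of $x_i$.
It suffices to draw the $a_q$ so that, under each hypothesis, the law of $(x_i,y_i^{(n)})_i$ is within $0.1$ in total variation of a common law.
Indeed, the average success probability is then at most $0.6$.

\emph{Step 2: Weights on many scales.}
Let $G=\min\{Q,\lfloor\sqrt n\rfloor\}$.
Split the modes into $G$ \emph{types}, each of probability at most $2/G$.
Modes of the same type will be equal.
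Set
\begin{gather*}
\lambda=4N/G^2,\qquad m=\lceil16N/G+2\log n\rceil,\\
d=\lceil64(\lambda+\log n)\rceil,\qquad d_\ell=2^\ell d.
\end{gather*}
Let $\Lambda\geq1$ be the least integer with $d_{\Lambda-1}\geq5m\log n$.
Then $\Lambda\leq C\log n$ and $d_{\Lambda-1}\leq Cm\log n$.
In the set that supports the $a_q$, choose $G\Lambda$ disjoint subsets $J_{s\ell}$ of size $p=\lfloor n/(3G\Lambda)\rfloor$.
For $c$ small and $n$ large, the assumption on $N$ gives $p\geq8e^9d_{\Lambda-1}$.

For the modes $q$ of type $s$, let
\[
a_q=\frac1\Lambda\sum_{\ell=0}^{\Lambda-1}w_{s\ell},\qquad w_{s\ell}\sim\calW(J_{s\ell},d_\ell,\tfrac12),
\]
with independent $w_{s\ell}$.
All $a_q$ have the same deterministic norm $\sigma$, with $\sigma^2\leq4/d$.
The common law will be $\Prob_0$ from Lemma~\ref{lem-second-moment}.

Consider two independent copies of the vector of one type.
Their normalized inner product is $\rho=\sum_\ell\omega_\ell\rho_\ell$, where $\rho_\ell$ and $t_\ell$ denote the quantities of Lemma~\ref{lem-overlap} at level $\ell$.
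The coefficients $\omega_\ell$ are proportional to $\norm{w_{s\ell}}^2$ and sum to $1$, so that $2^{-\ell-2}\leq\omega_\ell\leq2^{1-\ell}$.
Vectors of different types are orthogonal.

\emph{Step 3: Second moment.}
As in \eqref{eq-counts}, each type occurs at most $m$ times, except with probability $1/n$.
Condition on this event and apply Lemma~\ref{lem-second-moment} with $v_i=\pm a_{q_i}$.
For two independent unconditioned mode sequences, let $k_s$ count the indices at which both have type $s$.
We obtain
\[
1+\chi^2\leq(1-1/n)^{-2}\,\E\prod_s\phi(k_s),
\]
where $\phi(k)=\E(1-\rho)^{-\min\{k,m\}}$.
By (F5), the expectation is at most $\prod_s\E\phi(k_s)$.
Each $k_s$ is binomial with mean at most $\lambda$, so that
\[
\E\phi(k_s)\leq\E\min\big\{e^{\lambda\rho/(1-\rho)},\,(1-\rho)^{-m}\big\}.
\]

We split the last expectation according to the first level $\ell$ with $t_\ell\leq d_\ell/8$.
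For this level, $1-\rho\geq\omega_\ell/2\geq2^{-\ell-3}$.
Lemma~\ref{lem-overlap} also gives $\Prob(t_j>d_j/8)\leq e^{-d_j}$ for every $j$.
\begin{itemize}
\item The case $\ell=0$ contributes at most
\[
\E e^{8\lambda\rho}\leq\prod_j\E e^{64\lambda2^{-j}t_j/d_j}\leq e^{128\lambda\Lambda d/p}.
\]
\item Each $\ell\geq1$ contributes at most $\exp(-d_{\ell-1}+2^{\ell+3}\lambda)\leq e^{-d/2}\leq n^{-32}$.
\item If there is no such level, use $1-\rho\geq2^{-\Lambda-1}(1-\rho_{\Lambda-1})$ and Item 4 of Lemma~\ref{lem-overlap}.
The contribution is at most $e^{-d_{\Lambda-1}}(2^{\Lambda+5}d_{\Lambda-1})^m\leq n^{-5m}n^{3m}\leq n^{-2}$.
\end{itemize}
Thus $\E\phi(k_s)\leq e^{128\lambda\Lambda d/p}+1/n$, and
\begin{align*}
\log(1+\chi^2)&\leq\frac{128G\lambda\Lambda d}p+\frac{G+4}n\\
&\leq C\Big(\frac{N^2\log^2n}{G^2n}+\frac{N\log^3n}n+\frac1{\sqrt n}\Big).
\end{align*}
For $c$ small and $n$ large, $\chi^2\leq0.01$.
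By (F4), the unconditioned law is within $0.05+1/n\leq0.1$ of $\Prob_0$, as required.

\subsection{Proof of Theorem~\ref{thm-test}}\label{app-test}

\emph{Step 1: Upper bound.}
Answer ``no'' if and only if some $n+1$ samples are fitted exactly by one matrix $L$ with $Lu\neq u$.
Fix $n+1$ samples.
Almost surely, the first $n$ determine $L$, and the last one, say $i$, satisfies $Lx_i=y_i$ only if $L=A_{q_i}$.
So the answer ``no'' is almost surely correct when it is given.
If $A_qu\neq u$, it is given as soon as mode $q$ occurs $n+1$ times.
This has probability at least $\frac23$ for $N\geq CQn$.

\emph{Step 2: Lower bound.}
Let $s\in[n/3,n/2]$ be even and $V=\{1,\ldots,s\}$.
Let $u$ equal $1$ on $V$ and $-1$ elsewhere, and let $\Pi$ be the projector onto $\spann\{\one,u\}$.
All modes equal $\Pi$, except for the first row of $A_1$.
Under the first hypothesis, this row is the transpose of
\[
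w=\frac1s\Big(\one_V+\sum_{k=1}^{s/2}\zeta_k(e_{2k-1}-e_{2k})\Big),
\]
where the $\zeta_k$ are independent, with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$.
Under the second, it is the transpose of $w+(e_n-e_1)/(4s)$.
All modes are stochastic, with nonzero entries in $[\frac1{4n},\frac5n]$.
The vector $u$ is stationary under the first hypothesis only.

Let $N\leq cQn$, and let $m$ be the number of samples of mode $1$.
For these samples, define $Z\in\Re^{m\times s/2}$ and $v\in\Re^m$ by $Z_{ik}=x_i^{(2k-1)}-x_i^{(2k)}$ and $v^{(i)}=x_i^{(n)}-x_i^{(1)}$.
For $c$ small and $n$ large, Markov's inequality and (F6) show that with probability at least $0.97$,
\[
m\leq100cn,\qquad\norm v^2\leq200m,\qquad ZZ^\top\succeq\tfrac s4I.
\]
Condition on states and modes for which this holds.
There is then a fixed $h$ with $Zh=v/4$ and $\norm h\leq C\sqrt c$.
The data generated from $\zeta$ under the second hypothesis equal those generated from $\zeta+h$ under the first.

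The square root $\psi$ of the density of $\zeta_k$ satisfies $\int(\psi')^2=\pi^2$.
Hence $\int(\psi(t)-\psi(t-h^{(k)}))^2\,\mathrm dt\leq\pi^2(h^{(k)})^2$.
By (F4), the laws of $\zeta$ and $\zeta+h$ are within $\pi\norm h$ in total variation.
The two laws of the data are thus within $0.03+C\sqrt c<\frac13$, and no test can be correct with probability $\frac23$ under both.

\subsection{Standard facts from probability}\label{app-facts}

(F1) \cite[Chapters~3 and~5]{blm}
If $x$ is standard Gaussian and $\varphi$ is $\ell$-Lipschitz, then $\varphi(x)$ has variance at most $\ell^2$, and deviates from its mean by more than $\ell t$ with probability at most $2e^{-t^2/2}$.
In particular, for a matrix $\Delta$,
\[
\Prob\big(\lvert\norm{\Delta x}-\norm\Delta_F\rvert>(1+t)\norm\Delta\big)\leq2e^{-t^2/2}.
\]

(F2) \cite[Theorem~5.48]{vershynin}
Let $\xi_1,\ldots,\xi_N$ be i.i.d.\ vectors in dimension at most $2n$, with $\Sigma=\E\xi_i\xi_i^\top$ and $\E\max_i\norm{\xi_i}^2\leq b$.
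With $\eta=b\log n/N$,
\[
\E\Big\lVert\frac1N\sum_i\xi_i\xi_i^\top-\Sigma\Big\rVert\leq C\big(\sqrt{\eta\norm\Sigma}+\eta\big).
\]

(F3) \cite[Theorem~1.1]{tropp}
Let $\xi_j\in\Re^n$ be independent, with $\norm{\xi_j}^2\leq b$ and $\norm{\sum_j\E\xi_j\xi_j^\top}\leq\mu$.
For $t\geq e^2\mu$, we have $\Prob(\norm{\sum_j\xi_j\xi_j^\top}\geq t)\leq ne^{-t/b}$.

(F4) \cite{polyanskiy}
The divergences of $\Prob_1$ from $\Prob_0$ satisfy $\KL\leq\log(1+\chi^2)$, and $\Prob_1(E)\log(1/\Prob_0(E))\leq\KL+\log2$ for every event $E$.
The divergence $\chi^2$ is lower semicontinuous under weak convergence.
Total variation is at most $\frac12\sqrt{\chi^2}$.
It is also at most the Hellinger distance $(\int(\sqrt{\mathrm d\Prob_1}-\sqrt{\mathrm d\Prob_0})^2)^{1/2}$, whose square is subadditive over products.

(F5) \cite{joagdev}
If $(k_s)$ are distinct coordinates of a multinomial vector and $\phi\geq0$ is nondecreasing, then $\E\prod_s\phi(k_s)\leq\prod_s\E\phi(k_s)$.

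(F6) \cite[Corollary~5.35]{vershynin}
The smallest singular value of an $m\times k$ standard Gaussian matrix, $m\leq k$, is at least $\sqrt k-\sqrt m-t$ with probability at least $1-2e^{-t^2/2}$.

\end{document}
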